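\documentclass[a4paper,runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\Var}{\mathit{Var}}
\newcommand{\Voc}{\mathit{Voc}^{\pm}}
\newcommand{\cnf}{\mathsf{cnf}}
\newcommand{\dnf}{\mathsf{dnf}}
\newcommand{\fp}{\mathsf{p}}
\newcommand{\fq}{\mathsf{q}}

\begin{document}

\title{Range-Restricted Interpolation\\ by Adding One Element}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Range-Restricted Interpolation by Adding One Element}
\institute{}
\maketitle

\begin{abstract}
Wernhard's theorem on range-restricted Craig-Lyndon interpolation, for
first-order logic without built-in equality, has three parts. We give a short
proof of the first two, including their effectiveness. It starts from an
arbitrary interpolant and evaluates it in a structure with one additional
element, at which all atoms are false. No proof is inspected or transformed.
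The third part, on free variables, is false as stated. We give a
counterexample and prove its conclusion under a further condition that, given
the original hypotheses, is also necessary. The condition holds for the
reformulation of range-restricted queries under range-restricted constraints.
\end{abstract}

\section{Introduction}

Range-restriction of a Craig interpolant can be arranged after the interpolant
has been computed, provided the inputs are suitably range-restricted. We use
this to give a simpler proof of the main theorem of
Wernhard~\cite[Theorem~10]{cw:rr}, and to correct its last part. The
motivation for that theorem comes from databases. Reformulations of a query
over a target vocabulary are interpolants \cite{craig:uses,benedikt}, and the
range-restriction of Van Gelder and Topor~\cite{vgt} ensures that a relational
formula can be evaluated by relational algebra.

The proof in \cite{cw:rr} follows the computation of an interpolant from a
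clausal tableau. It transforms the tableau into a special \emph{hyper} form,
proves that the transformation terminates, and establishes three invariants
about the terms that will later become variables. Our proof needs only the
ordinary Craig-Lyndon theorem, on which that proof also rests. Let $M^*$ be
the structure $M$ with a new element at which all atoms are false. If $F$ and
$\lnot G$ are range-restricted, their truth passes from $M$ to $M^*$. So if
$I$ is an interpolant of $F$ and $G$, the statement ``$I$ holds in $M^*$''
also lies between $F$ and $G$. This statement can be written with all
quantifiers guarded by atoms of $I$, through a case distinction known from
query evaluation \cite{vgt,hull:su,raszyk}.

We obtain parts (i) and (ii) of the theorem exactly as stated in \cite{cw:rr}.
Part (iii) cannot be proven as stated, since it fails for
$F = G = \lnot\fq \lor \fp(x)$. We prove a corrected version that covers every
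instance in which the original claim is true.

\paragraph{Structure of the Paper.}
Section~\ref{sec-prelim} fixes notation and states the one result that we take
from the literature. Section~\ref{sec-rr} contains the theorem, the
counterexample and the proof. Section~\ref{sec-free} shows that our condition
on free variables is necessary and that it holds in query reformulation.
Related work is discussed in Sect.~\ref{sec-conclusion}.

\section{Notation and Preliminaries}
\label{sec-prelim}

\subsection{Notation}

As in \cite{cw:rr}, the logic is first-order logic with function symbols, and
equality, if present, is an ordinary predicate. We write $\Var(F)$ for the set
of free variables of $F$. The vocabulary $\Voc(F)$ consists of the function
symbols of $F$, constants included, and of its predicates paired with the
polarities in which they occur. In a \emph{prenex formula} the quantified
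variables are distinct and the matrix is built from literals, $\top$ and
$\bot$ with $\land$ and $\lor$. An empty conjunction is $\top$ and an empty
disjunction is $\bot$. A structure and its nonempty domain are denoted by the
same letter. We write $M,s \models F$ if $F$ is true in $M$ under the
assignment $s$, and $s[v \mapsto c]$ for $s$ with the value of $v$ changed
to~$c$.

\subsection{Craig-Lyndon Interpolation}

By an \emph{interpolant} of $F$ and $G$ we always mean a Craig-Lyndon
interpolant: a formula $H$ with $F \models H \models G$,
$\Voc(H) \subseteq \Voc(F) \cap \Voc(G)$ and
$\Var(H) \subseteq \Var(F) \cap \Var(G)$.

\begin{theorem}[Craig-Lyndon Interpolation \cite{craig,lyndon,cw:ipol}]
\label{thm-cl}
If $F \models G$, then $F$ and $G$ have a prenex interpolant. It can be
computed from any clausal tableau proof of $F \models G$.
\end{theorem}

The effective form is from \cite{cw:ipol}. A clausal tableau proof is there a
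closed tableau for the Skolemized clausal forms of $F$ and $\lnot G$. We need
no further facts about tableaux.

\section{Interpolation and Range-Restriction}
\label{sec-rr}

\subsection{CNF and DNF}

To form $\cnf(F)$, move negations to the atoms, rename the bound variables
apart, move the quantifiers to the front, and multiply out the matrix. In the
last step, a literal is its own only clause, $\top$ has no clause, and $\bot$
has just the empty clause. The clauses of $A \land B$ are those of $A$ and
those of $B$. The clauses of $A \lor B$ are the disjunctions of a clause of
$A$ with a clause of $B$. The formula $\dnf(F)$ has the same prefix, and its
\emph{conjunctive clauses} are formed dually. Repeated literals and redundant
clauses may be deleted without affecting our arguments.

\subsection{Notions of Range-Restriction}

\begin{definition}[\cite{vgt,cw:rr}]
A formula $F$ is \emph{U-range-restricted} if it satisfies \textup{(U)} below,
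and \emph{VGT-range-restricted} if it satisfies \textup{(U)}, \textup{(E)}
and~\textup{(X)}.
\begin{description}
\item[\textup{(U)}] If a universally quantified variable occurs in a clause of
  $\cnf(F)$, it occurs in a negative literal of that clause.
\item[\textup{(E)}] If an existentially quantified variable occurs in a
  conjunctive clause of $\dnf(F)$, it occurs in a positive literal of that
  conjunctive clause.
\item[\textup{(X)}] Every free variable of $F$ occurs in a positive literal of
  every conjunctive clause of $\dnf(F)$.
\end{description}
\end{definition}

We will ensure (U) and (E) through the shape of the quantifiers. Call the
quantifiers upon $\bar v$ in $\forall \bar v\,(\lnot a \lor B)$ and in
$\exists \bar v\,(a \land B)$ \emph{guarded} if $a$ is an atom that contains
all the variables $\bar v$. It need not contain the other free variables
of~$B$.

\begin{proposition}
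\label{prop-guard}
Let $H$ be built from literals, $\top$ and $\bot$ with $\land$, $\lor$,
$\forall$ and $\exists$. If all its universal quantifiers are guarded, it
satisfies \textup{(U)}. If all its existential quantifiers are guarded, it
satisfies \textup{(E)}.
\end{proposition}

\begin{proof}
Rename apart and let $v$ be universally quantified. Before it is multiplied
out, the matrix is built with $\land$ and $\lor$ from formulas without $v$ and
from one formula $\lnot a \lor B$, where $a$ contains $v$. Every clause of
these constituents either avoids $v$ or contains $\lnot a$. A disjunction of
such clauses again avoids $v$ or contains $\lnot a$. This proves (U), and (E)
is dual. \qed
\end{proof}

\subsection{Results}

A \emph{range} for a variable $x$ is a formula
$\exists \bar y_1\, a_1 \lor \dots \lor \exists \bar y_k\, a_k$, $k \geq 0$,
where each $a_i$ is an atom that contains $x$, and $\bar y_i$ lists its other
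variables.

\begin{theorem}[Range-Restricted Interpolation]
\label{thm-main}
Assume $F \models G$.
\begin{enumerate}
\item[\textup{(i)}] If $F$ is U-range-restricted, then $F$ and $G$ have a
  U-range-restricted interpolant.
\item[\textup{(ii)}] If $F$ and $\lnot G$ are U-range-restricted sentences,
  then $F$ and $G$ have a VGT-range-restricted interpolant.
\item[\textup{(iii)}] If $F$ and $\lnot G$ are U-range-restricted and
  $\Var(F) = \Var(G) = \mathcal{X}$, then $F$ and $G$ have a
  VGT-range-restricted interpolant, provided that
  \begin{description}
  \item[\textup{(R)}] for each $x \in \mathcal{X}$ there is a range $R_x$ for
    $x$ with $F \models R_x$ and
    $\Voc(R_x) \subseteq \Voc(F) \cap \Voc(G)$.
  \end{description}
\end{enumerate}
In each case the interpolant can be effectively constructed from a clausal
tableau proof of $F \models G$. In \textup{(iii)} this includes a terminating
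search for the ranges $R_x$, unless they are given.
\end{theorem}

Parts (i) and (ii) are those of \cite[Theorem~10]{cw:rr}. Part (iii) is stated
there with the following hypotheses in place of (R).
\begin{enumerate}
\item[(1)] Every clause of $\cnf(F)$ has a positive literal.
\item[(2)] Every clause of $\cnf(\lnot G)$ without a positive literal contains
  all members of~$\mathcal{X}$.
\item[(3)] If a member of $\mathcal{X}$ occurs in a clause of $\cnf(\lnot G)$,
  it occurs in a negative literal of that clause.
\end{enumerate}
These do not suffice.

\begin{example}
\label{ex-counter}
Let $F = G = \lnot\fq \lor \fp(x)$. There are no quantifiers, so $F$ and
$\lnot G$ are U-range-restricted. The only clause of $F$ has the positive
literal $\fp(x)$, and the clauses of $\lnot G$ are $\fq$ and $\lnot\fp(x)$.
Thus (1)--(3) hold. Any interpolant $H$ is equivalent to
$\lnot\fq \lor \fp(x)$. Hence $x$ is free in $H$, and $H$ is true when all
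atoms are false. But a formula that has a free variable and satisfies (X) is
false when all atoms are false. So no interpolant is VGT-range-restricted.
\end{example}

The gap in \cite{cw:rr} is in the proof of Lemma~16.iii, in its App.~A. The
invariant is asserted for inner nodes, but the induction step assumes it for
all children, including leaves. In our example the clause
$\lnot\fq \lor \fp(x)$ is attached below $\fq$, and the leaf $\lnot\fq$
contributes a disjunct without $x$. We show in Sect.~\ref{sec-free} that (R)
is exactly what is missing.

\subsection{Proving Range-Restricted Interpolation -- The Additional Element}

For a structure $M$, let $M^*$ be its extension by one new element $*$, where
a function has the value $*$ and a predicate is false whenever some argument
is $*$. Thus an atom is false in $M^*$ if one of its variables has the value
$*$, and otherwise has the same truth value as in $M$.

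\begin{lemma}
\label{lem-preserve}
If $F$ is U-range-restricted and $M,s \models F$, then $M^*,s \models F$.
\end{lemma}

\begin{proof}
Take Skolem functions on $M$ that witness $M,s \models \cnf(F)$. Extend them
to $M^*$ by reading an argument $*$ as a fixed $d \in M$. Now give the
universal variables any values in $M^*$, and the existential ones the values
of these functions, which lie in $M$. If a variable of a clause has the value
$*$, it is universal, so by (U) the clause has a true negative literal. Any
other clause is true because it is true in $M$ under the assignment with $d$
in place of $*$. \qed
\end{proof}

From now on fix a prenex interpolant $I$ of $F$ and $G$. For each literal of
$I$ and each variable in it, form a \emph{guard} $a(z,\bar y)$: take the atom
of the literal, rename that variable to $z$, and rename all its other
variables to fresh variables $\bar y$. The guard is \emph{negative} or
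\emph{positive} according to the sign of the literal. Put
\[
N(z) = \bigvee_{a \text{ negative}} \exists \bar y\, a(z,\bar y),
\qquad
P(z) = \bigvee_{a \text{ positive}} \exists \bar y\, a(z,\bar y).
\]
An \emph{$I$-formula} is a prenex formula whose literals all occur, with the
same sign, in $I$. For such formulas, an element outside $N$ is at least as
good a value as $*$, and an element outside $P$ is at most as good.

\begin{lemma}
\label{lem-exchange}
Let $A$ be an $I$-formula, $v$ a variable, $s$ an assignment into $M^*$, and
$c \in M$.
\begin{enumerate}
\item[\textup{(i)}] If $M \not\models N(c)$, then
  $M^*,s[v \mapsto *] \models A$ implies $M^*,s[v \mapsto c] \models A$.
\item[\textup{(ii)}] If $M \not\models P(c)$, then
  $M^*,s[v \mapsto c] \models A$ implies $M^*,s[v \mapsto *] \models A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\land$, $\lor$, $\forall$ and $\exists$ are monotone, it suffices to
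consider a literal of $I$ that contains $v$. (i)~A positive literal is false
at $*$. A negative literal is true at $c$: its atom is false, either because
another variable has the value $*$ or because $N(c)$ fails. (ii)~A negative
literal is true at $*$. A positive literal is false at $c$, either because
another variable has the value $*$ or because $P(c)$ fails. \qed
\end{proof}

Quantification over $N$ and over $P$ can be written with guarded quantifiers,
taking the variables $\bar y$ fresh at each use:
\begin{align*}
\forall^N v\, B &\;=\; \bigwedge_{a \text{ negative}}
   \forall v \bar y\, (\lnot a(v,\bar y) \lor B)
   &&\equiv\; \forall v\, (N(v) \to B),\\
\exists^P v\, B &\;=\; \bigvee_{a \text{ positive}}
   \exists v \bar y\, (a(v,\bar y) \land B)
   &&\equiv\; \exists v\, (P(v) \land B).
\end{align*}
For $v$ not bound in $A$, let $A[v/\bot]$ be $A$ with the literals that
contain $v$ replaced by $\bot$ if positive and by $\top$ if negative. In $M^*$
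it has the truth value of $A$ at $v \mapsto *$. We translate $I$-formulas by
recursion on the number of quantifiers. Let $A^\circ = A$ if $A$ is
quantifier-free, and
\[
(\forall v\, A)^\circ = A[v/\bot]^\circ \land \forall^N v\, A^\circ,
\qquad
(\exists v\, A)^\circ = A[v/\bot]^\circ \lor \exists^P v\, A^\circ.
\]

\begin{lemma}
\label{lem-translate}
For every $I$-formula $A$ and assignment $s$ into $M$, we have
$M,s \models A^\circ$ iff $M^*,s \models A$.
\end{lemma}

\begin{proof}
By induction on the number of quantifiers; the quantifier-free case is
immediate. By the induction hypothesis, $M,s \models (\forall v\, A)^\circ$
says that $A$ holds in $M^*$ at $v \mapsto *$ and at all $v \mapsto c$ with
$M \models N(c)$. By Lemma~\ref{lem-exchange}.i, the remaining values of $v$
follow from the value $*$. Likewise, $M,s \models (\exists v\, A)^\circ$ says
that $A$ holds in $M^*$ at $v \mapsto *$ or at some $v \mapsto c$ with
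$M \models P(c)$. By Lemma~\ref{lem-exchange}.ii, any other witness can be
replaced by $*$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm-main}]
Compute $I$ by Theorem~\ref{thm-cl}. All quantifiers of $I^\circ$ are guarded,
so it satisfies (U) and (E) by Prop.~\ref{prop-guard}. Each guard is used with
the sign of the literal from which it stems, and with all its variables bound.
Hence $\Voc(I^\circ) \subseteq \Voc(I)$ and
$\Var(I^\circ) \subseteq \Var(I)$. In all three parts $F$ is
U-range-restricted, so Lemmas~\ref{lem-preserve} and~\ref{lem-translate} give
\[
M,s \models F \;\Rightarrow\; M^*,s \models F \;\Rightarrow\;
M^*,s \models I \;\Rightarrow\; M,s \models I^\circ.
\]
Thus $F \models I^\circ$. If $\lnot G$ is U-range-restricted too, the same
chain for $\lnot G$ and $\lnot I$ gives $\lnot G \models \lnot I^\circ$, and
$I^\circ$ is an interpolant.

\smallskip
(i) Let $I^N$ be $I$ with each $\forall$ replaced by $\forall^N$, and take
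$H = I^\circ \land I^N$. All universal quantifiers of $H$ are guarded, so it
satisfies (U). As above, its vocabulary and free variables are among those of
$I$. Since $I \models I^N$, we have $F \models H$. It remains to show
$H \models I$, so let $M,s \models H$. If all elements of $M$ satisfy $N$,
then $I^N$ and $I$ agree in $M$ and we are done. Otherwise choose $c \in M$
outside $N$. By Lemma~\ref{lem-translate}, $M^*,s \models I$. Now the truth of
an $I$-formula under an assignment into $M$ passes from $M^*$ to $M$, by
induction on its prefix. Indeed, this is immediate for the matrix and for
$\forall$, and for $\exists$ a witness $*$ can be replaced by $c$, by
Lemma~\ref{lem-exchange}.i. Hence $M,s \models I$.

\smallskip
(ii) Take $H = I^\circ$. It is a sentence, so (X) is vacuous.

\smallskip
(iii) Take $H = I^\circ \land \bigwedge_{x \in \mathcal{X}} R_x$, which is an
interpolant by (R). Reading $\exists \bar y\, a$ as
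$\exists \bar y\,(a \land \top)$, all its quantifiers are guarded, which gives
(U) and (E). Each conjunctive clause of $\dnf(H)$ includes an atom from each
$R_x$, which gives (X). If the $R_x$ are not given, enumerate the consequences
of $F$ until a range over the shared vocabulary has appeared for each $x$. By
(R) this terminates. \qed
\end{proof}

\section{Free Variables and Query Reformulation}
\label{sec-free}

The proof of Theorem~\ref{thm-main} is complete. We add two facts about
condition (R). The first is that it excludes no true instance of
\cite[Theorem~10.iii]{cw:rr}.

\begin{proposition}
\label{prop-necessary}
Let $F$ and $\lnot G$ be U-range-restricted, let
$\Var(F) = \Var(G) = \mathcal{X}$, and assume \textup{(1)--(3)}. If $F$ and
$G$ have a VGT-range-restricted interpolant $H$, then \textup{(R)} holds.
\end{proposition}

\begin{proof}
Let $x \in \mathcal{X}$. We first show that $x$ is free in $H$. Let $M$ be the
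one-element structure in which all atoms are true, and $s$ the assignment into
it. By (1), $M,s \models F$, so $M^*,s \models H$ by Lemma~\ref{lem-preserve}.
On the other hand, $M^*,s[x \mapsto *] \models \cnf(\lnot G)$, with the
element of $M$ as witness for all existential variables. For if a variable of
a clause has the value $*$, the clause has a true negative literal, by (U) or
(3). Any other clause avoids $x$, so by (2) it has a positive literal, which
is true. Thus $H$ is false under $s[x \mapsto *]$, and $x$ is free in $H$.

By (X) we can choose from each conjunctive clause of $\dnf(H)$ a positive
literal that contains $x$. The range formed from these atoms follows from $H$,
hence from $F$, and its vocabulary is included in $\Voc(H)$. \qed
\end{proof}

The second fact concerns the application for which part (iii) was designed. If
the query is VGT-range-restricted, the ranges can be read off from $I$.
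Neither a search nor the hypotheses (1)--(3) are then needed.

\begin{corollary}[Range-Restricted Reformulation]
Let $K$ be a U-range-restricted sentence and $Q$ a VGT-range-restricted
formula. Let $K'$ and $Q'$ result from them by replacing some predicates
throughout with fresh primed copies. If $I$ is a prenex interpolant of
$F = K \land Q$ and $G = \lnot K' \lor Q'$, then
\[ I^\circ \land \bigwedge_{x \in \Var(Q)} P(x) \]
is a VGT-range-restricted interpolant of $F$ and $G$.
\end{corollary}

\begin{proof}
Condition (E) for $Q'$ is condition (U) for $\lnot Q'$, and (U) is preserved
by conjunction. So $F$ and $\lnot G$ are U-range-restricted. For
$x \in \Var(Q)$ the formula $P(x)$ is a range over the vocabulary of $I$. By
the proof of Theorem~\ref{thm-main}.iii it suffices to show $F \models P(x)$.

Let $M,s \models F$. Interpret each primed predicate like its original, which
affects neither $F$ nor $P$. By Lemma~\ref{lem-preserve}, $M^*,s \models F$,
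hence $M^*,s \models I$ and $M^* \models K'$. Suppose
$M,s \not\models P(x)$. By Lemma~\ref{lem-exchange}.ii, $I$ holds in $M^*$
under $s[x \mapsto *]$. Then so does $G$, and therefore $Q'$. But by (X) every
conjunctive clause of $\dnf(Q')$ is false when $x$ has the value $*$, a
contradiction. \qed
\end{proof}

\section{Conclusion}
\label{sec-conclusion}

Parts (i) and (ii) of Theorem~\ref{thm-main} are due to
Wernhard~\cite{cw:rr}. The proof through hyper tableaux, to which the survey
\cite{cw:survey} also refers, is the only earlier one that we know.

The ingredients of our translation come from database theory. Ailamazyan et
al.~\cite{agss} evaluate queries over the active domain with a few additional
elements. Hull and Su~\cite{hull:su} split a quantifier into cases inside and
outside the active domain. Van Gelder and Topor~\cite{vgt} restrict a variable
by atoms taken from the query. Raszyk et al.~\cite{raszyk} combine these two
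techniques. Their translation, which assumes finite relations over an infinite
domain, is the closest to $A^\circ$, and the notation $A[v/\bot]$ is theirs.
Franconi, Kerhet and Ngo~\cite{fkn} already obtain safe-range reformulations
from ordinary interpolants. Interpolation for inputs whose quantifiers are
explicitly relativized goes back to Otto~\cite{otto}; see \cite{benedikt} for
the version with guarding atoms. What we add is the use of $M^*$ to show that
the translation preserves being a Craig-Lyndon interpolant, with polarities
and function symbols, the conjunct $I^N$ for the one-sided case, and the
treatment of free variables.

The argument is independent of the calculus that produced $I$. Its price is
that $I^\circ$ can be exponentially large in the number of quantifiers of $I$,
and we make no claim about practical performance. The translation also
introduces disjunctions, so it does not yield the separate results of
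\cite{cw:rr} on Horn interpolants. Whether these admit a similar treatment is
left open.

\end{document}
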